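\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\HN}{H^2_N}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
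\newcommand{\wh}{\widehat}

\title{Which Mass Lumpings Preserve the Covariance Rate\\
for Fractional Elliptic SPDEs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse finite element approximations of Whittle--Mat\'ern fields replace the mass
matrix by a diagonal matrix. Row-sum lumping is known to retain the Galerkin
convergence rate of the covariance function, and we ask which other diagonal
matrices do. We consider $(\kappa^2-\Delta)^\beta u=\cW$ with Neumann conditions on
a convex polytope of dimension $d\le3$, where $\beta>d/4$ and $\beta\ne1/2$. We use
linear elements on quasi-uniform meshes and arbitrary nodal masses comparable to
$h^d$. The reaction term is assembled exactly or, for constant $\kappa$, may be
lumped as well. We prove that the $L^2$ error of the covariance is equivalent, up to
constants, to the worst-case error of the masses as quadrature weights in a Sobolev
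space of order $\min\{4\beta-d/2,2\}$, with a logarithmic modification at the
transition. For $d=2,3$ we then consider the rules that divide the volume of each
simplex among its vertices in positive proportions, invariantly under translations
and dilations. Row-sum lumping is the only one that retains the rate on all
quasi-uniform meshes. Every other such rule, including the mixed Voronoi rule, has
covariance error of exact order $h$ on some sequence of meshes. If negative
proportions are allowed, the similarity-invariant planar rules with optimal
quadrature error on all quasi-uniform meshes are parametrized by the Euler line.
\end{abstract}

\section{Introduction and Notation}

\subsection{Introduction}

Following Lindgren, Rue and Lindstr\"om \cite{LRL}, Gaussian fields of Mat\'ern type
are often specified through the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
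  L^\beta u=\cW\quad\text{in }\cD\subset\bbR^d,\qquad L=\kappa^2-\Delta,
\end{equation}
with white noise $\cW$, and discretized by piecewise linear finite elements. The
nodal values of the discrete field have covariance matrix
\begin{equation}\label{matrix}
  (\mathbf M^{-1}\mathbf K)^{-2\beta}\mathbf M^{-1},
\end{equation}
where $\mathbf K$ represents the bilinear form of $L$ and $\mathbf M$ is a mass
matrix. One takes $\mathbf M=\operatorname{diag}(m_z)$ in order to obtain sparse
precision matrices, either directly or after a rational approximation \cite{BSX}.
The usual choice in statistics is the row-sum, or barycentric, mass
$m_z=\int\varphi_z$, where $\varphi_z$ is the hat function at the node $z$.

With the exact mass matrix, the covariance function converges in
$L^2(\cD\times\cD)$ with every order below $\min\{4\beta-d/2,2\}$ \cite{CK}.
Almeida-Sousa, Bolin and Simas \cite{ABS} recently showed that these orders survive
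row-sum lumping; see also \cite{ABS2} for deterministic problems and \cite{KMS} for
experiments on metric graphs. The analysis in \cite{ABS} covers a wide class of
domains and operators. It applies to \emph{admissible} inner products, which in
particular satisfy
\begin{equation}\label{admissible}
  |\langle\phi,\chi\rangle_h-(\phi,\chi)|\lesssim h^2\|\phi\|_{H^1}\|\chi\|_{H^1}
\end{equation}
for all finite element functions $\phi,\chi$.

For diagonal matrices, this condition leaves little freedom. Taking $\chi=1$ and
nodal values $\pm1$ for $\phi$ gives $\sum_z|m_z-\int\varphi_z|\lesssim h$, so an
admissible lumping is a small perturbation of the row-sum. The masses commonly used
in finite volume methods and geometry processing are in general not of this kind.
Voronoi masses are chosen there because they depend less on the connectivity of the
mesh \cite{GK,Jac}, and the mixed Voronoi masses of Meyer, Desbrun, Schr\"oder and
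Barr \cite{MDSB} modify them to remain positive on obtuse triangles. This raises the
question studied here: \emph{which diagonal matrices in \eqref{matrix} retain the
covariance rate?}

We answer it for Neumann conditions on convex polytopes with $d\le3$, quasi-uniform
meshes, and masses comparable to $h^d$. The reaction term is exact, or lumped if
$\kappa$ is constant. For $\beta>d/4$ and $\beta\neq1/2$, Theorem~\ref{thm:main}
states that the exact and discrete covariance functions satisfy
\[
  \|\varrho^\beta-\varrho_h^\beta\|_{L^2(\cD\times\cD)}
  \asymp\sup_f\Big|\sum_zm_zf(z)-\int_\cD f\,dx\Big|.
\]
The supremum is over the unit ball of the Sobolev space of order
$\min\{4\beta-d/2,2\}$ associated with $L$, with a logarithmic modification when
$4\beta-d/2=2$. Although \eqref{matrix} is nonlinear in the masses, the estimate
does not require them to be close to the row sums. It gives a necessary and
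sufficient condition for the Galerkin rate, and the exact order of the error when
that condition fails.

We then apply this to masses assembled element by element in dimensions two and
three. Theorem~\ref{thm:unique} shows that, among positive rules invariant under
translations and dilations, only the row-sum retains the rate on all quasi-uniform
meshes. Theorem~\ref{thm:euler} drops positivity in the plane and identifies the
similarity-invariant rules of optimal quadrature error with the points of the Euler
line. The Voronoi rule corresponds to the nine-point center. It retains the
covariance rate whenever its nodal masses are comparable to $h^2$, even though it
can violate \eqref{admissible}. The mixed Voronoi rule, in contrast, converges only
with order one on an explicit sequence of Delaunay meshes.

Several ingredients have precedents. Comparing functions of two operators through
divided differences in their two eigenbases is the Hilbert--Schmidt case of the
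method of double operator integrals \cite{BiS}, and it also appears in \cite{ABS}.
Lower bounds by bump functions are classical in quadrature \cite{Nov}. General
lumped matrices are compared through their spectra in \cite{VSB}. Second-order
accuracy of Voronoi finite volumes for the planar Poisson problem was proved by
Omnes \cite{Omn}. The link between circumcenters and the interpolation error of
$|x|^2$ is familiar from \cite{CX,Ako}. Tabachnikov and Tsukerman characterized the
Euler line among analytic centers that are additive under subdivision \cite{TT},
and among polynomial centers \cite{TT2}. The last step in the proof of
Theorem~\ref{thm:euler} is a variant of their planar result that needs no
regularity. To our knowledge, the two-sided covariance estimate and the
classification of lumping rules are new.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} the
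discretization and the main results. Examples follow in Section~\ref{sec:ex}.
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:disc} discusses
the scope of the results.

\subsection{Notation}

The inner product of $L^2(\cD)$ is $(\cdot,\cdot)$. We write $\|\cdot\|$ for the
norms of $L^2(\cD)$ and $L^2(\cD\times\cD)$ and for operator norms, and
$\|\cdot\|_{\HS}$ for Hilbert--Schmidt norms. The volume of a set $T$ is $|T|$. The
relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means
$a\lesssim b\lesssim a$. Constants may depend on $\cD,\kappa,\beta$, on the
parameters $\sigma,c_0,c_1$ introduced below, and on a lumping rule when one is
fixed. They do not otherwise depend on the mesh, the masses, or the resolvent
parameter $t$. The divided difference of $g$ is
$g[\lambda,\mu]=(g(\lambda)-g(\mu))/(\lambda-\mu)$, with
$g[\lambda,\lambda]=g'(\lambda)$.

\section{Model description}\label{sec:model}

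The following assumption is in force throughout.

\begin{assumption}[Domain and operator]\label{ass:model}
The set $\cD\subset\bbR^d$, $d\in\{1,2,3\}$, is a bounded open convex polytope. The
function $\kappa$ is measurable with $0<\kappa_-\le\kappa\le\kappa_+$, and $L$ is
the self-adjoint operator associated with
\[
  a_L(u,v)=(\nabla u,\nabla v)+(\kappa^2u,v),\qquad u,v\in H^1(\cD).
\]
\end{assumption}

By elliptic regularity on convex domains \cite[Theorem~3.2.1.3]{Gri}, the domain of
$L$ is
\[
  \HN=\{f\in H^2(\cD):\partial_nf=0\text{ on }\partial\cD\},
  \qquad\text{and}\qquad\|Lf\|\asymp\|f\|_{H^2}.
\]
Since $H^2(\cD)$ embeds in $C(\overline\cD)\cap W^{1,4}(\cD)$, multiplication is
continuous on $\HN$. For the same reason, $\HN$ contains the reciprocal of each of
its elements that is positive on $\overline\cD$.

Let $(\lambda_j,e_j)_{j\ge1}$ be the orthonormal eigenpairs of $L$, in
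non-decreasing order. Weyl's law gives $\lambda_j\asymp j^{2/d}$. For $\beta>d/4$
the solution of \eqref{spde} belongs to $L^2(\cD)$ almost surely and has covariance
function
\[
  \varrho^\beta(x,y)=\sum_j\lambda_j^{-2\beta}e_j(x)e_j(y).
\]
Put $\gamma=4\beta-d/2$, so that $\beta>d/4$ means $\gamma>d/2$, and define
\begin{equation}\label{omega}
  \omega(\lambda)=\begin{cases}
    \lambda^{-\gamma},&\gamma<2,\\
    \lambda^{-2}\log(2+\lambda),&\gamma=2,\\
    \lambda^{-2},&\gamma>2,
  \end{cases}
  \qquad
  \eps_h=\begin{cases}
    h^\gamma,&\gamma<2,\\
    h^2|\log h|^{1/2},&\gamma=2,\\
    h^2,&\gamma>2.
  \end{cases}
\end{equation}
In the plane, $\gamma=2$ is the smoothness of the exponential covariance.

\section{Discretization with General Lumped Masses}\label{sec:main}

\subsection{Arbitrary nodal masses}

\begin{assumption}[Mesh and masses]\label{ass:mesh}
There are constants $c_0,c_1>0$ such that:
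\begin{enumerate}
\item[(i)] $\cT_h$ is a conforming simplicial mesh of $\overline\cD$ with maximal
  diameter $h$, and every element contains a ball of radius $c_0h$;
\item[(ii)] the masses $m=(m_z)$, indexed by the nodes of $\cT_h$, satisfy
  $c_1h^d\le m_z\le c_1^{-1}h^d$.
\end{enumerate}
\end{assumption}

A \emph{quasi-uniform sequence} is a sequence of meshes with $h\to0$ satisfying (i)
with a common $c_0$. Let $V_h$ be the space of continuous piecewise linear functions
and $N_h\asymp h^{-d}$ its dimension. Let $\cI_h$ be the nodal interpolator and
$\Pi_h$ the $L^2$ projection onto $V_h$. For continuous functions, set
\[
  \langle f,g\rangle_h=\sum_zm_zf(z)g(z),\qquad
  \|f\|_h^2=\langle f,f\rangle_h,\qquad
  \nu(f)=\sum_zm_zf(z)-\int_\cD f\,dx.
\]
Fix a constant $\sigma\in[0,\kappa_-^2]$, the part of the reaction coefficient that
is lumped, and define $L_h:V_h\to V_h$ by
\begin{equation}\label{Lh}
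  \langle L_h\phi,\chi\rangle_h=a_L(\phi,\chi)+\sigma\nu(\phi\chi),
  \qquad\phi,\chi\in V_h.
\end{equation}
In the terminology of \cite{ABS}, $\sigma=0$ is partial lumping, and
$\sigma=\kappa^2$ with constant $\kappa$ is full lumping. Let $(\mu_j,\psi_j)$ be
the $\langle\cdot,\cdot\rangle_h$-orthonormal eigenpairs of $L_h$, in non-decreasing
order. The covariance function corresponding to \eqref{matrix} is
\[
  \varrho_h^\beta(x,y)=\sum_{j=1}^{N_h}\mu_j^{-2\beta}\psi_j(x)\psi_j(y).
\]
The Galerkin counterparts, defined with $(\cdot,\cdot)$ and $a_L$, are denoted by
$\wh L_h$, $(\wh\lambda_i,\wh e_i)$ and $\wh\varrho_h^\beta$.

\begin{definition}[Worst-case quadrature error]
For real masses $m$, let
\[
  \cQ_\beta(m)=\sup\Big\{|\nu(f)|:f\in\HN,\
  \sum_j\frac{(f,e_j)^2}{\omega(\lambda_j)}\le1\Big\}
  =\Big(\sum_j\omega(\lambda_j)\nu(e_j)^2\Big)^{1/2}.
\]
\end{definition}

For $\gamma\ne2$ the constraint is $\|L^{\min\{\gamma,2\}/2}f\|\le1$. Note that
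$\cQ_\beta(m)$ involves neither the stiffness matrix nor the connectivity of the
mesh.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:mesh} holds, that $\beta>d/4$, and that
$\beta\ne1/2$. Then, for all sufficiently small $h$,
\[
  \|\varrho^\beta-\varrho_h^\beta\|\asymp\cQ_\beta(m)
  \gtrsim\eps_h\asymp\|\varrho^\beta-\wh\varrho_h^\beta\|.
\]
\end{theorem}

\begin{corollary}\label{cor:crit}
Under the assumptions of Theorem~\ref{thm:main}, a sequence of lumped approximations
has the Galerkin order $\eps_h$ if and only if $\cQ_\beta(m)\lesssim\eps_h$. The
condition
\begin{equation}\label{second}
  |\nu(f)|\lesssim h^2\|f\|_{H^2},\qquad f\in\HN,
\end{equation}
is sufficient for this, and it is also necessary if $4\beta-d/2>2$.
\end{corollary}

\begin{remark}
The value $\beta=1/2$ can occur only for $d=1$, and it must be excluded. If
$\beta=1/2$ and $\sigma=0$, then \eqref{matrix} equals $\mathbf K^{-1}$ for all
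masses.
\end{remark}

\subsection{Local lumping rules}

In practice, masses are assembled by dividing the volume of each element among its
vertices. The proportions sum to one, so they are the barycentric coordinates of a
point.

\begin{definition}[Local rule]
A \emph{local rule} assigns a point $p(T)\in\bbR^d$ to every non-degenerate simplex
$T$, in such a way that $p(x+\rho T)=x+\rho p(T)$ for $x\in\bbR^d$ and $\rho>0$. Its
masses are
\[
  m_z=\sum_{T\ni z}|T|\,\varphi_{z,T}(p(T)),
\]
where $\varphi_{z,T}$ is the barycentric coordinate of $T$ belonging to $z$. The
rule is \emph{positive} if $p(T)$ lies in the interior of $T$ for every $T$.
\end{definition}

No continuity of $p$ is assumed. Let $b(T)$ be the barycenter and $c(T)$ the
circumcenter of $T$. Row-sum lumping is the rule $p=b$.

\begin{theorem}\label{thm:unique}
Let $d\in\{2,3\}$ and let $p$ be a positive local rule. If $p=b$, then
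$\|\varrho^\beta-\varrho_h^\beta\|\asymp\eps_h=o(h)$ along every quasi-uniform
sequence, for every $\beta>d/4$. If $p\ne b$, there is a quasi-uniform sequence of
meshes of $\cD$ along which Assumption~\ref{ass:mesh}(ii) holds and
\[
  \|\varrho^\beta-\varrho_h^\beta\|\asymp h\qquad\text{for every }\beta>d/4.
\]
\end{theorem}

The assembled masses can be positive even when some element contributions are
negative. Allowing such contributions gives a one-parameter family in the plane.

\begin{theorem}\label{thm:euler}
Let $d=2$ and let $p$ be a local rule that commutes with all similarities, including
reflections. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] There is $\theta\in\bbR$ such that $p(T)=b(T)+\theta\,(c(T)-b(T))$ for
  all $T$. In this case $\cQ_\beta(m)\asymp\eps_h$ along every quasi-uniform
  sequence, for every $\beta>1/2$.
\item[(b)] There is a quasi-uniform sequence along which $\cQ_\beta(m)\asymp h$ for
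  every $\beta>1/2$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, these are also the orders of the covariance error
whenever the assembled masses satisfy Assumption~\ref{ass:mesh}(ii).

\section{Examples and Applications}\label{sec:ex}

\subsection{Voronoi and mixed Voronoi masses}

Let $d=2$. The Voronoi, or circumcentric, rule gives a vertex $z$ of $T$ the signed
area of the quadrilateral formed by $z$, the midpoints of the adjacent edges, and
$c(T)$. This area is $\frac12|T|(1-\varphi_{z,T}(c(T)))$. Hence
\[
  p(T)=\tfrac32b(T)-\tfrac12c(T),
\]
which is the nine-point center, and Theorem~\ref{thm:euler}(a) applies with
$\theta=-1/2$.

The mixed rule \cite{MDSB} agrees with the Voronoi rule on non-obtuse triangles. On
an obtuse triangle it gives $|T|/2$ to the obtuse vertex and $|T|/4$ to each of the
others. It is positive and differs from $b$, so it loses the rate by
Theorem~\ref{thm:unique}.

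This already happens on simple meshes. Divide the rectangle $\cD=(0,4)\times(0,5)$
into four triangles by joining its corners to $(2,1)$. The lower triangle is obtuse,
the lateral ones are right-angled, and the upper one is acute.
Table~\ref{tab} lists the resulting masses. All three rules integrate $1$ and $x_1$
exactly.

\begin{table}[ht]
\centering
\caption{Masses on the rectangle divided into four triangles.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
Rule & Node $(2,1)$ & Each lower corner & Each upper corner & $\nu(x_2)$\\
\midrule
Row-sum & $20/3$ & $7/3$ & $13/3$ & $0$\\
Voronoi & $10$ & $1$ & $4$ & $0$\\
Mixed Voronoi & $17/2$ & $7/4$ & $4$ & $-3/2$\\
\bottomrule
\end{tabular}
\end{table}

Now tile $\cD$ with $n^2$ translates of this pattern, scaled by $1/n$. The two
angles opposite each interior edge sum to at most $\pi$, so the meshes are Delaunay,
and all angles exceed $26^\circ$. Assumption~\ref{ass:mesh} holds for the three
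rules.

The Voronoi masses give covariance error of order $\eps_h$ for every $\beta>1/2$.
They are not admissible: if $\chi=1$ and $\phi$ is the sum of the hat functions at
the copies of $(2,1)$, the left side of \eqref{admissible} is $10/3$, while the
right side is $O(h)$.

For the mixed masses and $f(x)=\cos(\pi x_2/5)\in\HN$, Taylor expansion on each tile
gives
\[
  \nu(f)=-\frac3{40n}\int_\cD\partial_2f\,dx+O(n^{-2})=\frac3{5n}+O(n^{-2}).
\]
Thus $\cQ_\beta(m)\gtrsim h$, and Lemma~\ref{lem:first} below gives the reverse
bound. The covariance error has exact order $h$ for every $\beta>1/2$.

\subsection{Randomly perturbed masses}

Theorem~\ref{thm:main} also applies to masses with no geometric origin. Let $m^0$ be
the row sums and $m_z=(1+\xi_z)m_z^0$, where the $\xi_z$ are independent and equal
$\pm1/2$ with equal probability. Then
\[
  \mathbb E\,\cQ_\beta(m)^2=\cQ_\beta(m^0)^2
  +\frac14\sum_z(m_z^0)^2\sum_j\omega(\lambda_j)e_j(z)^2.
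\]
The inner sum is bounded above by \eqref{sup} and \eqref{omegaint} below, and it is
bounded away from zero by testing point evaluation on the constant function. Since
$\cQ_\beta(m^0)^2\asymp\eps_h^2\lesssim h^d$, the root mean square covariance error
has exact order $h^{d/2}$ for every $\beta$ covered by the theorem.

\section{Collected proofs}\label{sec:proofs}

Throughout this section $s=2\beta>d/2$, $t\ge1$, and $h\le1/2$ is sufficiently
small. We use the following standard consequences of Assumptions~\ref{ass:model}
and~\ref{ass:mesh}; see \cite[Chapters~4 and~5]{BrS}. We have
$\|\phi\|_h\asymp\|\phi\|$ on $V_h$, and
\begin{equation}\label{fem}
  \|f-\cI_hf\|+h\|\nabla(f-\cI_hf)\|\lesssim h^2\|f\|_{H^2},\qquad
  \|S-\wh S\|\lesssim h^2,
\end{equation}
where $S=L^{-1}$ and $\wh S=\wh L_h^{-1}\Pi_h$. The numbers $\mu_j-\sigma$ and
$\wh\lambda_j-\sigma$ are the eigenvalues of the same non-negative form
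$a_L-\sigma(\cdot,\cdot)$ relative to equivalent inner products. The min-max
principle therefore gives
\begin{equation}\label{minmax}
  \mu_j-\sigma\asymp\wh\lambda_j-\sigma\ge\lambda_j-\sigma\ge0.
\end{equation}
In particular, all these eigenvalues $\mu_j$ and $\wh\lambda_j$ are bounded away
from zero.

We fix functions $\zeta_T\in C_c^\infty(\operatorname{int}T)$, $T\in\cT_h$, with
$\int\zeta_T=|T|$ and $|\nabla^k\zeta_T|\lesssim h^{-k}$ for $k\le2$.

\subsection{Preliminary estimates}

For $f\in\HN$ put $\|f\|_{(t)}=\|(t+L)f\|$. Expanding the square gives
\begin{equation}\label{tnorm}
  \|f\|_{(t)}\asymp t\|f\|+t^{1/2}\|\nabla f\|+\|\nabla^2f\|.
\end{equation}
The functions $f_j=e_j/(t+\lambda_j)$ form an orthonormal basis for this norm.
Stein's extension $f\mapsto\widetilde f$ is linear and bounded from $H^k(\cD)$ to
$H^k(\bbR^d)$ for all $k\ge0$ \cite[Chapter~VI]{Ste}, so
\begin{equation}\label{ext}
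  \|(t-\Delta)\widetilde f\|_{L^2(\bbR^d)}\lesssim\|f\|_{(t)}.
\end{equation}
Since $\int_{\bbR^d}(t+|\xi|^2)^{-2}d\xi\asymp t^{d/2-2}$, Fourier inversion yields
$\|f\|_\infty^2\lesssim t^{d/2-2}\|f\|_{(t)}^2$. Equivalently,
\begin{equation}\label{sup}
  \sum_jf_j(x)^2\lesssim t^{d/2-2},\qquad x\in\overline\cD.
\end{equation}
Define
\[
  Y(t)=\sum_j\nu(f_j)^2=\sup_{f\in\HN\setminus\{0\}}\frac{\nu(f)^2}{\|f\|_{(t)}^2},
  \qquad X(t)=\sum_{i,j}\nu(f_if_j)^2.
\]
Direct integration in the three cases of \eqref{omega} gives, for
$\lambda\ge\lambda_1$,
\begin{equation}\label{omegaint}
  \omega(\lambda)\asymp\int_1^\infty\frac{t^{1-\gamma}}{(t+\lambda)^2}\,dt,
  \qquad
  \eps_h^2\asymp h^4\int_1^{h^{-2}}t^{1-\gamma}\,dt\gtrsim h^{2\gamma}.
\end{equation}

\begin{lemma}\label{lem:Y}
Suppose that Assumption~\ref{ass:mesh}(i) holds and that the masses are real with
$|m_z|\lesssim h^d$. Then $Y(t)\gtrsim h^4$ for $t\le h^{-2}$, and
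\[
  \cQ_\beta(m)^2\asymp\int_1^{h^{-2}}t^{1-\gamma}Y(t)\,dt\gtrsim\eps_h^2.
\]
In particular, \eqref{second} implies $\cQ_\beta(m)\asymp\eps_h$.
\end{lemma}

\begin{proof}
The function $f=\sum_T\zeta_T$ has $\nu(f)=-|\cD|$, and $\|f\|_{(t)}\lesssim h^{-2}$
if $t\le h^{-2}$. This gives the lower bounds.

By \eqref{omegaint}, $\cQ_\beta(m)^2\asymp\int_1^\infty t^{1-\gamma}Y(t)\,dt$, so it
remains to bound the tail. Let $\delta=t^{-1/2}\le h$. For each node $z$ choose an
element $T\ni z$ and put $T_z=z+\frac\delta{2h}(T-z)$. These simplices have disjoint
interiors, and the scaled Sobolev inequality gives
\[
  f(z)^2\lesssim\delta^{-d}\sum_{k=0}^2\delta^{2k}\|\nabla^kf\|_{L^2(T_z)}^2.
\]
Hence
$\nu(f)^2\lesssim\|f\|^2+h^d\sum_zf(z)^2\lesssim h^dt^{d/2-2}\|f\|_{(t)}^2$. Since
$\gamma>d/2$, we obtain
$\int_{h^{-2}}^\infty t^{1-\gamma}Y(t)\,dt\lesssim h^{2\gamma}\lesssim\eps_h^2$.
Finally, \eqref{second} implies $Y(t)\lesssim h^4$ for all $t$.
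\end{proof}

We need the Galerkin estimate of \cite{CK} at the endpoint exponent, together with a
lower bound.

\begin{lemma}\label{lem:gal}
For every kernel $k\in V_h\otimes V_h$,
\[
  \|\varrho^\beta-\wh\varrho_h^\beta\|\lesssim\eps_h\lesssim\|\varrho^\beta-k\|.
\]
\end{lemma}

\begin{proof}
Complete $(\wh e_j)$ to an orthonormal basis of $L^2(\cD)$. Let $\tau_i$ and
$\wh\tau_j$ be the eigenvalues of $S$ and $\wh S$, so that $\wh\tau_j=0$ for
$j>N_h$, and put $\pi_{ij}=(e_i,\wh e_j)^2$. Then
\[
  \|\varrho^\beta-\wh\varrho_h^\beta\|^2=\sum_{i,j}(\tau_i^s-\wh\tau_j^s)^2\pi_{ij}.
\]
Each row and column of $(\pi_{ij})$ sums to one. By \eqref{fem}, each row and column
of $((\tau_i-\wh\tau_j)^2\pi_{ij})$ has sum $O(h^4)$. For $0\le y\le x$ with $x>0$
we have $x^s-y^s\le\max\{1,s\}x^{s-1}(x-y)$. The terms with $\wh\tau_j\le\tau_i$
therefore contribute at most a constant times
\[
  \sum_i\lambda_i^{-2s}\min\{1,h^4\lambda_i^2\}.
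\]
The other terms obey the same bound with the $\wh\lambda_j$ in place of the
$\lambda_i$. Both sequences have $O(\lambda^{d/2})$ terms below $\lambda$. Dyadic
summation gives the upper bound
$\sum_{n\ge0}2^{-n\gamma}\min\{1,h^44^n\}\lesssim\eps_h^2$.

For the lower bound, the operator with kernel $k$ has range in $V_h$, so
\[
  \|\varrho^\beta-k\|^2\ge\sum_i\lambda_i^{-2s}\|e_i-\Pi_he_i\|^2.
\]
Let $\bar e_i$ be the elementwise mean of $e_i$ and put $v=\bar e_i\sum_T\zeta_T$.
Then $\|v\|\lesssim1$, $\|\Delta v\|\lesssim h^{-2}$, and $\Delta v\perp V_h$. We
have $(\bar e_i,v)=\|\bar e_i\|^2$, and Poincar\'e's inequality gives
$\|e_i-\bar e_i\|\lesssim h\lambda_i^{1/2}$. Thus $(e_i,v)\ge1/2$ if $h^2\lambda_i$
is below a small constant. In that case
\[
  h^{-2}\|e_i-\Pi_he_i\|\gtrsim(e_i,-\Delta v)=((\lambda_i-\kappa^2)e_i,v)
  \ge\lambda_i/2-C.
\]
Consequently $\|e_i-\Pi_he_i\|\gtrsim h^2\lambda_i$ for $i_0\le i\le c'h^{-d}$, with
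fixed $i_0$ and $c'>0$. By Weyl's law, the sum of $h^4\lambda_i^{2-2s}$ over this
range is comparable to $\eps_h^2$.
\end{proof}

\subsection{Quadrature of products}

The covariance error involves the values of $\nu$ on products, whereas $\cQ_\beta$
involves single functions. To relate the two we use a partition of unity that
respects the boundary condition.

\begin{lemma}\label{lem:pu}
For each $t$ there are finitely many smooth functions $\chi_a\in\HN$ with
$\sum_a\chi_a^2=1$ on $\overline\cD$ and $|\nabla^k\chi_a|\lesssim t^{k/2}$ for
$k\le2$. Each support has volume $O(t^{-d/2})$ and meets $O(1)$ other supports.
\end{lemma}

\begin{proof}
By compactness and Hoffman's bound for linear inequalities \cite{Hof}, there are
$C_0,\delta_0>0$ with the following property. If some facets of $\cD$ all lie within
distance $\rho\le\delta_0$ of a point $x$, then they have a common point within
distance $C_0\rho$ of $x$.

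Let $n$ be the number of facets, $A=3C_0+2$, and $\delta=t^{-1/2}$. If
$A^n\delta>\delta_0$, then $t$ is bounded and the single function $1$ suffices.
Otherwise take a maximal $\delta$-separated set $\{x_a\}\subset\overline\cD$. For
each $a$ there is $\rho\in\{\delta,A\delta,\dots,A^n\delta\}$ such that no facet has
distance in $(\rho,A\rho]$ from $x_a$. Choose $y_a$ on all facets within distance
$\rho$ of $x_a$, with $|y_a-x_a|\le C_0\rho$; take $y_a=x_a$ if there are none. Put
$r_a=2(C_0+1)\rho$. Then $B(x_a,\delta)\subset B(y_a,r_a/2)$. A facet meeting
$\overline B(y_a,r_a)$ is within distance $A\rho$ of $x_a$, and hence contains
$y_a$.

Fix a smooth $\vartheta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and
let $\vartheta_a(x)=\vartheta(|x-y_a|/r_a)$. Its gradient is a multiple of $x-y_a$,
so it is tangent to each facet meeting the support. Thus $\vartheta_a\in\HN$. We
have $\sum_a\vartheta_a^2\ge1$ on $\overline\cD$, and $\vartheta_a$ is supported
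within distance $O(\delta)$ of $x_a$. The functions
$\chi_a=\vartheta_a(\sum_{a'}\vartheta_{a'}^2)^{-1/2}$ have the stated properties.
\end{proof}

\begin{proposition}\label{prop:XY}
Uniformly in $t\ge1$, we have $X(t)\asymp t^{d/2-2}Y(t)$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Let $(\alpha_{ij})$ be finitely supported with
$\sum\alpha_{ij}^2=1$. Put
$\Phi(x,y)=\sum\alpha_{ij}\widetilde f_i(x)\widetilde f_j(y)$ and $G(x)=\Phi(x,x)$.
Write $\mathcal F$ for the Fourier transform. Applying \eqref{ext} in both variables
gives
\[
  \iint(t+|\xi|^2)^2(t+|\xi'|^2)^2|\mathcal F\Phi(\xi,\xi')|^2\,d\xi\,d\xi'\lesssim1.
\]
Up to a constant, $\mathcal FG(\xi)=\int\mathcal F\Phi(\xi-\xi',\xi')\,d\xi'$. One
of $|\xi-\xi'|$ and $|\xi'|$ is at least $|\xi|/2$, so
\[
  \int\frac{d\xi'}{(t+|\xi-\xi'|^2)^2(t+|\xi'|^2)^2}
  \lesssim\frac{t^{d/2-2}}{(t+|\xi|^2)^2}.
\]
The Cauchy--Schwarz inequality now yields
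$\|(t-\Delta)G\|_{L^2(\bbR^d)}^2\lesssim t^{d/2-2}$. The restriction
$G|_\cD=\sum\alpha_{ij}f_if_j$ belongs to $\HN$, and by \eqref{tnorm},
\[
  \Big(\sum_{i,j}\alpha_{ij}\nu(f_if_j)\Big)^2=\nu(G)^2
  \le Y(t)\|G|_\cD\|_{(t)}^2\lesssim t^{d/2-2}Y(t).
\]
Taking the supremum over $(\alpha_{ij})$ proves the upper bound.

\emph{Lower bound.} The quantity $X(t)^{1/2}$ is the norm of the functional
$u\otimes v\mapsto\nu(uv)$ on the Hilbert tensor square of
$(\HN,\|\cdot\|_{(t)})$. For $f\in\HN$, this functional takes the value $\nu(f)$ at
$\sum_a\chi_a\otimes\chi_af$. Functions with disjoint supports are orthogonal for
$\|\cdot\|_{(t)}$, since $L$ is local. Lemma~\ref{lem:pu} therefore gives
\[
  \nu(f)^2\lesssim X(t)\sum_a\|\chi_a\|_{(t)}^2\|\chi_af\|_{(t)}^2.
\]
By \eqref{tnorm} and the Leibniz rule, $\|\chi_a\|_{(t)}^2\lesssim t^{2-d/2}$ and
$\sum_a\|\chi_af\|_{(t)}^2\lesssim\|f\|_{(t)}^2$. Hence
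$Y(t)\lesssim t^{2-d/2}X(t)$.
\end{proof}

The discrete counterpart of $X(t)$ is
\[
  X_h(t)=\sum_{i,j=1}^{N_h}\frac{\nu_{ij}^2}{(t+\wh\lambda_i)^2(t+\mu_j)^2},
  \qquad\nu_{ij}=\nu(\wh e_i\psi_j).
\]
Let $\cK$ be the $L^2$ space of the measure $dx+\sum_zm_z\delta_z$ on
$\overline\cD$. For continuous functions, $\|f\|_\cK^2=\|f\|^2+\|f\|_h^2$ and
$\nu(fg)=(Jf,g)_\cK$, where $J$ multiplies by $1$ at the nodes and by $-1$
elsewhere. We regard $R_t=(t+L)^{-1}$ and $\wh R_t=(t+\wh L_h)^{-1}\Pi_h$ as
operators from $L^2(\cD)$ to $\cK$.

\begin{lemma}\label{lem:Xh}
Under Assumption~\ref{ass:mesh},
\begin{align}
  \|(t+L_h)\chi\|_h&\asymp\|(t+\wh L_h)\chi\|,&&\chi\in V_h,\label{graph}\\
  \|(R_t-\wh R_t)v\|_\cK&\lesssim h^2\|v\|,&&v\in L^2(\cD),\label{res}\\
  X_h(t)+h^4t^{d/2-2}&\asymp t^{d/2-2}Y(t),&&1\le t\le h^{-2}.\label{XhY}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{Lh}, $\langle L_h\chi,\phi\rangle_h$ and $(\wh L_h\chi,\phi)$ differ by
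$O(\|\chi\|\|\phi\|)$. Taking suprema over normalized $\phi\in V_h$ gives
$\|L_h\chi\|_h+\|\chi\|\asymp\|\wh L_h\chi\|+\|\chi\|$. Both operators are positive
and $t\ge1$, so \eqref{graph} follows.

As operators on $L^2(\cD)$,
\[
  R_t-\wh R_t=(1+t\wh S)^{-1}(S-\wh S)(1+tS)^{-1},
\]
which has norm $O(h^2)$. Moreover,
$\|(R_t-\wh R_t)v\|_h\asymp\|\cI_hR_tv-\wh R_tv\|\lesssim h^2\|v\|$ by \eqref{fem}.
This proves \eqref{res}.

For fixed $i$, the sum $\sum_j(t+\mu_j)^{-2}\nu_{ij}^2$ is the squared norm of the
functional $\chi\mapsto\nu(\wh e_i\chi)$ relative to $\|(t+L_h)\chi\|_h$. By
\eqref{graph} we may replace $(\mu_j,\psi_j)$ by $(\wh\lambda_j,\wh e_j)$ at the
cost of constant factors. Thus
\[
  X_h(t)\asymp\|\wh R_t^*J\wh R_t\|_{\HS}^2,\qquad X(t)=\|R_t^*JR_t\|_{\HS}^2.
\]
We have $\|R_t\|_{\HS}^2\lesssim t^{d/2-2}$ by \eqref{sup}, and
$\|\wh R_t\|_{\HS}^2\asymp\sum_j(t+\wh\lambda_j)^{-2}\lesssim t^{d/2-2}$. Together
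with \eqref{res}, this gives
\[
  \|R_t^*JR_t-\wh R_t^*J\wh R_t\|_{\HS}^2\lesssim h^4t^{d/2-2}.
\]
Now \eqref{XhY} follows from Proposition~\ref{prop:XY} and the bound
$Y(t)\gtrsim h^4$.
\end{proof}

\subsection{The covariance error}

In this subsection Assumption~\ref{ass:mesh} holds and $s\ne1$. Put
\[
  \cE_h=\|\varrho_h^\beta-\wh\varrho_h^\beta\|,\qquad g(x)=(x-\sigma)x^{-s}.
\]

\begin{lemma}\label{lem:dd}
We have $\cE_h^2\asymp\sum_{i,j}g[\wh\lambda_i,\mu_j]^2\nu_{ij}^2$.
\end{lemma}

\begin{proof}
Let $u_{ij}=(\wh e_i,\psi_j)$ and $v_{ij}=\langle\wh e_i,\psi_j\rangle_h$. Then
$\psi_j=\sum_iu_{ij}\wh e_i$, $\wh e_i=\sum_jv_{ij}\psi_j$, and
$\nu_{ij}=v_{ij}-u_{ij}$. Hence
\[
  \varrho_h^\beta-\wh\varrho_h^\beta=\sum_{i,j}k_{ij}\,\wh e_i\otimes\psi_j,
  \qquad k_{ij}=\mu_j^{-s}u_{ij}-\wh\lambda_i^{-s}v_{ij},
\]
and $\cE_h^2\asymp\sum k_{ij}^2$ by the equivalence of the norms on $V_h$.
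Equation~\eqref{Lh} gives $(\mu_j-\sigma)v_{ij}=(\wh\lambda_i-\sigma)u_{ij}$, so
\[
  (\wh\lambda_i-\mu_j)u_{ij}=(\mu_j-\sigma)\nu_{ij},\qquad
  (\wh\lambda_i-\mu_j)v_{ij}=(\wh\lambda_i-\sigma)\nu_{ij}.
\]
It follows that $k_{ij}=-g[\wh\lambda_i,\mu_j]\nu_{ij}$ if $\wh\lambda_i\ne\mu_j$.
The identity also holds if $\wh\lambda_i=\mu_j\ne\sigma$, when both sides vanish,
and if $\wh\lambda_i=\mu_j=\sigma$, since $g'(\sigma)=\sigma^{-s}$.
\end{proof}

Let $w_r(\lambda,\mu)$ be the mean of $x^{-r}$ over the interval with endpoints
$\lambda$ and $\mu$. Averaging $g'$ gives
\begin{equation}\label{gw}
  g[\lambda,\mu]=(1-s)w_s(\lambda,\mu)+s\sigma w_{s+1}(\lambda,\mu).
\end{equation}

\begin{lemma}\label{lem:W}
Let $r=\min\{s,15/8\}$ and $W=\sum_{i,j}w_r(\wh\lambda_i,\mu_j)^2\nu_{ij}^2$. Then
$W+\eps_h^2\asymp\cQ_\beta(m)^2$.
\end{lemma}

\begin{proof}
If $r<s$, both $2r-d/2$ and $\gamma$ exceed $2$. Replacing $s$ by $r$ then changes
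neither $\cQ_\beta$ nor $\eps_h$, so we may assume $\gamma=2r-d/2$. Since $0<r<2$
and $r\ne1$, for $\lambda\le\mu$ bounded away from zero we have
\[
  w_r(\lambda,\mu)^2\asymp\mu^{-2r}+\lambda^{2-2r}\mu^{-2}
  \asymp\int_1^\infty\frac{t^{3-2r}\,dt}{(t+\lambda)^2(t+\mu)^2}.
\]
For the first relation, distinguish $\mu\le2\lambda$ and $\mu>2\lambda$. For the
second, split the integral at $\lambda+2$ and $\mu+2$. Therefore
$W\asymp\int_1^\infty t^{3-2r}X_h(t)\,dt$.

The matrix $(\nu_{ij})$ has bounded operator norm, so
$X_h(t)\lesssim h^{-d}t^{-4}$. The range $t\ge h^{-2}$ thus contributes
$O(h^{2\gamma})=O(\eps_h^2)$. On the remaining range, \eqref{omegaint} and
\eqref{XhY} give
\[
  \int_1^{h^{-2}}t^{3-2r}X_h(t)\,dt+\eps_h^2
  \asymp\int_1^{h^{-2}}t^{1-\gamma}Y(t)\,dt,
\]
and Lemma~\ref{lem:Y} completes the proof.
\end{proof}

For $s>1$ the two terms in \eqref{gw} can cancel. The next lemma deals with this,
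and also with large $s$.

\begin{lemma}\label{lem:low}
If $s>1$, then $Y(1)^{1/2}\lesssim\cE_h+h^2$.
\end{lemma}

\begin{proof}
We have $\lambda_j>\sigma$ unless $j=1$ and $\kappa^2=\sigma$ a.e., in which case
$\mu_1=\sigma>0$. By \eqref{minmax}, all $\mu_j$ therefore lie in a fixed closed set
\[
  \Sigma=\big(\{\sigma\}\setminus\{0\}\big)\cup[\sigma+c_2,\infty),\qquad c_2>0.
\]
The function $g$ is positive on $(\sigma,\infty)$ and tends to zero at infinity. It
has negative derivative for large arguments, and $g(\sigma)=0$ if $\sigma>0$. Hence
there is $\Lambda>\sigma$ such that $g[\lambda,\mu]\ne0$ for all
$\lambda\ge\Lambda$ and $\mu\in\Sigma$.

The eigenfunctions with $\lambda_k\ge\Lambda+1$ have no common zero
$x\in\overline\cD$. Otherwise, expansion in eigenfunctions would give
$v\in L^2(\cD)$ with $f(x)=(f,v)$ for all $f\in\HN$. Testing with
$C_c^\infty(\cD\setminus\{x\})$ would give $v=0$, which is impossible for $f=1$. By
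compactness, there is a finite set $K$ of such indices for which
$\Theta=\sum_{k\in K}e_k^2$ is positive on $\overline\cD$.

Let $I=[\Lambda,1+\max_{k\in K}\lambda_k]$. As $\mu\to\infty$, we have
$\mu|g[\lambda,\mu]|\to g(\lambda)>0$ uniformly for $\lambda\in I$. By continuity,
$|g[\lambda,\mu]|\gtrsim(1+\mu)^{-1}$ on $I\times\Sigma$. Let $V_I$ be the span of
the $\wh e_i$ with $\wh\lambda_i\in I$. Lemma~\ref{lem:dd}, the Cauchy--Schwarz
inequality and \eqref{graph} give
\begin{equation}\label{rows}
  |\nu(\phi\chi)|\lesssim\cE_h\|\phi\|\,\|(1+\wh L_h)\chi\|,
  \qquad\phi\in V_I,\ \chi\in V_h.
\end{equation}

Fix $k\in K$ and put $u=(1+\lambda_k)\wh R_1e_k$. By \eqref{res},
$\|e_k-u\|_\cK\lesssim h^2$, and consequently
\[
  \|(\wh L_h-\lambda_k)u\|=(1+\lambda_k)\|\Pi_h(e_k-u)\|\lesssim h^2.
\]
The distance from $\lambda_k$ to the complement of $I$ is at least one. The
projection $\phi$ of $u$ onto $V_I$ therefore satisfies $\|u-\phi\|\lesssim h^2$,
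and so $\|e_k-\phi\|_\cK\lesssim h^2$. Given $f\in\HN$, put $\chi=\wh R_1(1+L)f$.
Then $\|f-\chi\|_\cK\lesssim h^2\|f\|_{H^2}$ and
$\|(1+\wh L_h)\chi\|\lesssim\|f\|_{H^2}$. Inserting $\phi$ and $\chi$ in
\eqref{rows}, we obtain
\[
  |\nu(e_kf)|\lesssim(\cE_h+h^2)\|f\|_{H^2},\qquad k\in K,\ f\in\HN.
\]
Finally, write $f=\sum_{k\in K}e_k\cdot(fe_k/\Theta)$ and use that multiplication by
$e_k/\Theta$ is bounded on $\HN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:crit}]
Lemmas~\ref{lem:Y} and~\ref{lem:gal} give
$\cQ_\beta(m)\gtrsim\eps_h\asymp\|\varrho^\beta-\wh\varrho_h^\beta\|$. By
\eqref{gw}, $|g[\wh\lambda_i,\mu_j]|\lesssim w_r(\wh\lambda_i,\mu_j)$. Hence
$\cE_h^2\lesssim W\lesssim\cQ_\beta(m)^2$ by Lemmas~\ref{lem:dd} and~\ref{lem:W}.
The triangle inequality gives
$\|\varrho^\beta-\varrho_h^\beta\|\lesssim\cQ_\beta(m)$.

For the converse, we first show that
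\begin{equation}\label{conv}
  \cQ_\beta(m)\lesssim\cE_h+\eps_h.
\end{equation}

\emph{Case $s<1$.} Both terms in \eqref{gw} are non-negative and $r=s$. Thus
$W\lesssim\cE_h^2$, and Lemma~\ref{lem:W} applies.

\emph{Case $s>1$ and $\gamma>2$.} Here $\cQ_\beta(m)^2\asymp Y(1)$, and
Lemma~\ref{lem:low} applies.

\emph{Case $s>1$ and $\gamma\le2$.} Here $s\le7/4$, so $r=s$. Also
$w_{s+1}(\lambda,\mu)\lesssim w_2(\lambda,\mu)=(\lambda\mu)^{-1}$. From \eqref{gw},
\eqref{XhY} and Lemma~\ref{lem:low},
\[
  W\lesssim\cE_h^2+X_h(1)\lesssim\cE_h^2+Y(1)\lesssim\cE_h^2+h^4,
\]
and Lemma~\ref{lem:W} applies again.

This proves \eqref{conv}. Both inequalities of Lemma~\ref{lem:gal}, with
$k=\varrho_h^\beta$, now give
\[
  \cQ_\beta(m)\lesssim\|\varrho^\beta-\varrho_h^\beta\|+\eps_h
  \lesssim\|\varrho^\beta-\varrho_h^\beta\|.
\]
The corollary follows from the theorem, the last statement of Lemma~\ref{lem:Y}, and
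the relation $\cQ_\beta(m)^2\asymp Y(1)$ for $\gamma>2$.
\end{proof}

\subsection{Local rules}

Let $d\in\{2,3\}$, so that $\gamma>1$ and $\eps_h=o(h)$. For a local rule define
\[
  F(T)=|T|\,(p(T)-b(T)),\qquad\text{so that}\qquad F(x+\rho T)=\rho^{d+1}F(T).
\]
The rule evaluates the affine interpolant on $T$ at $p(T)$. Hence
\begin{equation}\label{nuF}
  \nu(f)=\int_\cD(\cI_hf-f)\,dx+\sum_{T\in\cT_h}F(T)\cdot\nabla\cI_hf|_T.
\end{equation}

\begin{lemma}\label{lem:first}
If $|p(T)-b(T)|\lesssim h$ for all elements of a quasi-uniform sequence, then
$\cQ_\beta(m)\lesssim h$.
\end{lemma}

\begin{proof}
The hypothesis gives $|m_z|\lesssim h^d$. By \eqref{nuF} and \eqref{fem},
$|\nu(f)|\lesssim h^2\|f\|_{H^2}+h\|\nabla f\|$. Thus $Y(t)\lesssim h^2/t$ for
$t\le h^{-2}$. Apply Lemma~\ref{lem:Y} and use $\gamma>1$.
\end{proof}

Call a conforming triangulation $\cS$ of a simplex $T$ \emph{interior} if its only
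vertices on $\partial T$ are those of $T$. Call the rule \emph{additive} if
$F(T)=\sum_{T'\in\cS}F(T')$ for every $T$ and every interior triangulation $\cS$
of $T$.

\begin{proposition}\label{prop:add}
If a local rule is not additive, there is a quasi-uniform sequence along which
$\cQ_\beta(m)\asymp h$ for every $\beta>d/4$. If the rule is also positive, then
Assumption~\ref{ass:mesh}(ii) holds along this sequence.
\end{proposition}

\begin{proof}
Choose $T$ and $\cS$ with $y=\sum_{T'\in\cS}F(T')-F(T)\ne0$. After a translation and
a dilation, the closed simplex $T$ lies in $\cD$. There is a triangulation of
$\overline\cD$ having $T$ as an element: start from $T$, add the vertices of $\cD$
one at a time, and join each to the boundary facets visible from it
\cite[Section~4.3]{DRS}.

Order the vertices of this triangulation and apply the edgewise subdivision of order
$n$ \cite{EG}. The result is a conforming mesh whose elements are translates of
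$n^{-1}T''$, with $T''$ in a finite list independent of $n$. Among the elements
inside $T$ are $\binom{n+d-1}{d}$ translates of $n^{-1}T$. Form a second mesh by
replacing each of these with the corresponding translate of $n^{-1}\cS$. It is
conforming because $\cS$ subdivides no facet of $T$.

Both sequences consist of translates of finitely many simplices scaled by $1/n$.
They are therefore quasi-uniform with $h\asymp1/n$, and
$|p(T')-b(T')|\lesssim h$ on their elements. If $p$ is positive, their masses
satisfy Assumption~\ref{ass:mesh}(ii).

Let $\nu_n$ and $\nu_n'$ be the two error functionals. Choose $f\in C_c^\infty(\cD)$
with $f(x)=y\cdot x$ on $T$. The meshes agree outside $T$, so \eqref{nuF} gives
\[
  \nu_n'(f)-\nu_n(f)=\binom{n+d-1}{d}\frac{|y|^2}{n^{d+1}}\ge\frac{|y|^2}{d!\,n}.
\]
For each $n$, select the mesh with the larger value of $|\nu(f)|$. Along the
selected sequence, $\cQ_\beta(m)\gtrsim Y(1)^{1/2}\gtrsim h$.
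Lemma~\ref{lem:first} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
If $p=b$, then $F=0$, and \eqref{nuF} gives \eqref{second}. The first claim follows
from Theorem~\ref{thm:main} and Corollary~\ref{cor:crit}. For the second, by
Proposition~\ref{prop:add} and Theorem~\ref{thm:main}, it suffices to show that a
positive additive rule has $F=0$.

Let $\ell(T)^2$ be the sum of the squared edge lengths of $T$. By positivity,
\[
  M=\sup_T\frac{|F(T)|}{|T|\,\ell(T)}\le1.
\]
Bisect a longest edge of $T$, of length $e$, to obtain simplices $T_1,T_2$ of volume
$|T|/2$. The parallelogram law and $\ell(T)^2\le6e^2$ give
\[
  \tfrac12\big(\ell(T_1)^2+\ell(T_2)^2\big)\le\ell(T)^2-\tfrac34e^2
  \le\tfrac78\ell(T)^2.
\]
For an interior point $x$ of $T$, the cones $T_i(x)$ from $x$ over the facets form
an interior triangulation. Hence $|F(T)|\le M\sum_i|T_i(x)|\,\ell(T_i(x))$. Let $x$
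tend to the midpoint of the chosen edge. Two cones tend to $T_1$ and $T_2$, and the
volumes of the others tend to zero. We obtain
$|F(T)|\le(7/8)^{1/2}M|T|\,\ell(T)$ for every $T$. Thus $M\le(7/8)^{1/2}M$, and
$M=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
On a triangle $T$ with circumradius $R$, let $q_T(x)=R^2-|x-c(T)|^2$. This function
vanishes at the vertices, so it is the affine interpolant of $|x|^2$ minus $|x|^2$.
Its integral over an edge $e$ is $|e|^3/6$. The divergence theorem gives
\begin{equation}\label{power}
  2|T|\,(c(T)-b(T))=\int_T\nabla q_T\,dx=\frac16\sum_{e\subset\partial T}|e|^3n_e,
\end{equation}
where $n_e$ is the outward unit normal.

Suppose that $p=b+\theta(c-b)$. On a mesh, the $q_T$ join to the Lipschitz function
$q=\cI_h|x|^2-|x|^2$, which satisfies $|q|\lesssim h^2$ and $|\nabla q|\lesssim h$.
For $f\in\HN$, \eqref{power} and integration by parts give
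\[
  \sum_TF(T)\cdot\nabla\cI_hf|_T=\frac\theta2(\nabla q,\nabla\cI_hf)
  =\frac\theta2(\nabla q,\nabla(\cI_hf-f))-\frac\theta2(q,\Delta f).
\]
By \eqref{fem} and \eqref{nuF}, condition \eqref{second} holds. Quasi-uniformity
also gives $|m_z|\lesssim h^2$, so $\cQ_\beta(m)\asymp\eps_h$ by Lemma~\ref{lem:Y}.
In particular, (a) and (b) exclude each other.

By Proposition~\ref{prop:add}, it remains to show that an additive rule commuting
with similarities has the form in (a). For such a rule, a similarity with linear
part $\rho U$, where $\rho>0$ and $U$ is orthogonal, sends $F(T)$ to $\rho^3UF(T)$.
Moreover, two triangulations of a simple polygon with the same boundary edges have
the same sum of $F$. To see this, place the polygon inside a large triangle,
triangulate the region between them without new vertices, and apply additivity to
both resulting triangulations.

For a segment $AB$ with midpoint $M$ and a point $P$ off its line, put
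\[
  \eta(A,B;P)=F(ABP)-F(AMP)-F(MBP).
\]
Let $P$ and $P'$ lie on opposite sides of the line. Comparing the triangulations of
$APBP'$ with and without the vertex $M$ gives $\eta(A,B;P)+\eta(A,B;P')=0$. Thus
$\eta(A,B;P)$ depends on $P$ only through the side on which it lies. Reflection in
the perpendicular bisector shows that this vector is normal to $AB$. Any two
segments with chosen sides are similar, so there is a constant $\alpha$ such that
\[
  \eta(A,B;P)=\alpha|AB|^3n,
\]
where $n$ is the unit normal to $AB$ pointing away from $P$.

Let $T=ABC$, and let $A',B',C'$ be the midpoints of the sides opposite $A,B,C$.
Bisect $T$ at $C'$, then $AC'C$ at $B'$ and $C'BC$ at $A'$. This gives
\[
  F(T)=\alpha\sum_{e\subset\partial T}|e|^3n_e
  +F(AC'B')+F(C'BA')+F(B'C'C)+F(A'CC').
\]
The first two triangles on the right are translates of $T/2$, and each contributes
$F(T)/8$. The last two are exchanged by a point reflection, so their contributions
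cancel. By \eqref{power}, $\frac34F(T)=12\alpha|T|(c(T)-b(T))$. This is (a) with
$\theta=16\alpha$.
\end{proof}

\section{Discussion}\label{sec:disc}

In the setting of Theorem~\ref{thm:main}, a diagonal mass matrix can be assessed by
its quadrature error alone, without computing a covariance matrix. Admissibility
tests this error on all finite element functions, including those that oscillate
from node to node. The covariance error tests it only on the unit ball of a smoother
space. This is why Voronoi masses can differ from the row sums by a fixed proportion
and still give the Galerkin rate.

Theorem~\ref{thm:unique} supports the standard choice in the SPDE approach: among
local rules, only the row-sum combines elementwise positivity with the Galerkin rate
on all quasi-uniform meshes. This is a worst-case statement. Other positive rules
can be optimal on restricted classes of meshes, as the mixed Voronoi rule is on
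non-obtuse ones.

We have not treated Dirichlet conditions, variable diffusion matrices, full lumping
of a non-constant $\kappa$, surfaces or metric graphs, all of which are considered
in \cite{ABS} for admissible inner products. We also leave open the classification
of rules with signed proportions in three dimensions.

\end{document}
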